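# THE MINIMAX BIAS OF REGRESSION ESTIMATES OVER (c, γ)-NEIGHBORHOODS: LEAST FAVORABLE TRIANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest maximum asymptotic bias that any regression estimate can have over the (c, γ)-neighborhoods of Ando and Kimura. The nominal errors are symmetric and unimodal, the nominal regressors are spherical, and both distributions are known. For two regressors the minimax bias is found exactly for every (c, γ). It is the circumradius of an explicit isosceles triangle of indistinguishable parameters. Under the normal model the same formula is exact for every number p ≥ 2 of regressors once c/(1−2γ) exceeds an absolute constant, and some restriction of this kind is necessary. For every p ≥ 2 and γ < 1/2, the classical two-point lower bound is attained if and only if the neighborhood only adds mass or only deletes it. Under the normal model, as c → ∞, the ratio of the minimax bias to that bound has a limit which jumps from 1 to 2/√3 at γ = 1/3.

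*AMS subject classifications:* Primary 62F35; secondary 62J05, 62C20.

*Key words:* minimax bias, robust regression, special capacity, total variation, least favorable configuration.

## 1. Introduction.

Huber (1964) proved that the median has minimax bias among location equivariant estimates. His lower bound comes from two parameter values whose neighborhoods intersect. Donoho and Liu (1988) and He and Simpson (1993) developed this two-point bound for general models. In regression, Martin, Yohai and Zamar (1989) showed that an S-estimate is minimax among M-estimates with general scale, and Yohai and Zamar (1993) enlarged the class to residual admissible estimates. The projection estimates of Maronna and Yohai (1993) lie outside these classes and do better under small contamination. These regression results concern ε-contamination, where mass is added to the model but none is removed.

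Ando and Kimura (2002a) introduced the (c, γ)-neighborhoods, which allow both operations and include the total variation and Rieder (1977) neighborhoods. They extended Huber's theorem and the two-point bound to them. For regression they bounded the maximum bias of S-estimates (2002b) and of related estimates (2015). This leaves open how small the bias of a regression estimate can be over these neighborhoods.

The purpose of this paper is to answer that question among all estimates, for known nominal error and regressor distributions. When mass can be both added and removed, two points are never least favorable for p ≥ 2 and γ < 1/2. We find the least favorable configuration, an isosceles triangle, and hence the exact minimax bias in two settings:

- p = 2, for every (c, γ) and every nominal model satisfying the assumptions of Ando and Kimura (2002b);
- every p ≥ 2, for the normal model, when c/(1−2γ) exceeds an absolute constant.

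For some small Rieder neighborhoods a tetrahedron is less favorable than every triangle, so the last condition cannot simply be dropped.

Section 2 reduces the problem to geometry and constructs a minimax estimate. Section 3 finds the least favorable triangle and determines when the two-point bound is attained. Section 4 treats the normal model in arbitrary dimension and gives a table. The proofs are in Section 5.

## 2. Preliminaries.

Let $H_\theta$ be the distribution of $(y,x)$ in the model $y=\theta'x+u$, where $\theta\in R^p$, and $u\sim F_0$ is independent of $x\sim G_0$. We make the distributional assumptions of Ando and Kimura (2002b).

**A1.** $F_0$ has a symmetric continuous density $f_0$, strictly decreasing on $(0,\infty)$.

**A2.** $G_0$ is spherical, and $P(\theta'x=0)=0$ for $\theta\ne0$.

For $0\le\gamma<1$ and $c\ge1-\gamma$, let $\mathcal P_\theta$ be the set of distributions $H$ such that $H(B)\le cH_\theta(B)+\gamma$ for all Borel sets $B$. The case $c=1-\gamma$ is ε-contamination, $c=1$ is total variation, and $\gamma=0$ is pure deletion. The minimax bias is

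$$B_p^*(c,\gamma)=\inf_T\ \sup_\theta\ \sup_{H\in\mathcal P_\theta}\|T(H)-\theta\|,$$

where $T$ ranges over all functionals. For regression equivariant $T$, the double supremum is the usual maximum asymptotic bias. If $\gamma\ge1/2$, any two neighborhoods intersect and $B_p^*=\infty$. **From now on $\gamma<1/2$ and $(c,\gamma)\ne(1,0)$.** Put

$$M=1/c,\qquad \beta=(1-\gamma)/c\le 1 .$$

A finite set $S\subset R^p$ is *compatible* if the neighborhoods $\mathcal P_\theta$, $\theta\in S$, have a common element. Its *radius* is that of the smallest ball containing it. On the space of triples $(y,x,t)$ with $t>0$, let $\mu=dy\,G_0(dx)\,dt$ and

$$U_\theta=\{(y,x,t):t<f_0(y-\theta'x)\},$$

so that $\mu(U_\theta)=1$.

**Lemma 2.1** *$S$ is compatible if and only if there is a set $\Gamma$ with $\mu(\Gamma)=M$ and $\mu(\Gamma\cap U_\theta)\ge\beta$ for all $\theta\in S$.*

Any $p+1$ parameter values partition $R^{p+1}$ according to the ordering, with ties, of their absolute residuals. Let $\mathcal V$ be the class of all unions of cells of such partitions. Define $T_\gamma(H)$ as the center of the smallest ball containing

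$$\Theta_\gamma(H)=\{\theta:H(B)\le cH_\theta(B)+\gamma\ \text{ for all }B\in\mathcal V\},$$

and arbitrarily if this set is empty. The construction combines the central algorithm of optimal recovery (Micchelli and Rivlin, 1977) with sets of the kind used by Yatracos (1985).

**Proposition 2.1** *Assume A1 and A2. Then $B_p^*(c,\gamma)$ is the largest radius of a compatible set of at most $p+1$ points, and $T_\gamma$ attains it. If $H_n$ is the empirical distribution of $n$ independent observations from $H$ and $\gamma_n=\gamma+n^{-1/3}$, then for every $\varepsilon>0$*

$$\sup_\theta\sup_{H\in\mathcal P_\theta}P\big(\|T_{\gamma_n}(H_n)-\theta\|>B_p^*(c,\gamma)+\varepsilon\big)\to0 .$$

**Remark 2.1** Where $\Theta_\gamma(H)$ is nonempty, $T_\gamma$ is equivariant under $y\mapsto y+b'x$ and under orthogonal maps of $x$. It uses $F_0$, $G_0$, $c$ and $\gamma$. For estimates that must also be scale or affine equivariant, our values are lower bounds, and we do not claim that they are attained.

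## 3. The least favorable triangle.

Let $q(s)=2F_0(-s/2)$ for $s\ge0$. By A1, $q$ is convex and decreases from 1 to 0. For fixed $(x,t)$, the sections of the sets $U_\theta$ are intervals of equal length centered at $\theta'x$. Hence

$$\omega(S):=\mu\Big(\bigcap_{\theta\in S}U_\theta\Big)=E\,q\Big(\max_S\theta'x-\min_S\theta'x\Big).\tag{3.1}$$

For two points at distance $d$ we write $\omega(d)=Eq(d|x_1|)$. This function is convex and strictly decreasing. Define $D$ by

$$\omega(D)=(1-2\gamma)/c=2\beta-M.\tag{3.2}$$

The two-point lower bound is $D/2$.

Consider a triangle $\Delta$, possibly degenerate, with sides $d_1,d_2,d_3$. Let $g_1,g_2$ be the gaps between the ordered values of $\theta'x$ at its vertices. Then

$$\nu(\Delta):=\mu\Big(\bigcup_{\theta\in\Delta}U_\theta\Big)=3-\sum_i\omega(d_i)+\omega(\Delta)=3-E[q(g_1)+q(g_2)].\tag{3.3}$$

The following lemmas assume A1 and A2.

**Lemma 3.1** *A triangle $\Delta$ is compatible if and only if its sides are at most $D$ and*

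$$\omega(\Delta)\ge3\beta-2M,\qquad \nu(\Delta)\le3-3\beta+M.\tag{3.4}$$

**Lemma 3.2** *Let a triangle inscribed in a fixed circle have angles $a,b,e\le\pi/2$, with $a$ the smallest. Decrease $a$ and increase $b$ by the same amount, keeping $b\le\pi/2$. Then $\omega(\Delta)$ does not decrease and $\nu(\Delta)$ does not increase.*

**Lemma 3.3**

(i) *A triangle of perimeter $L$ satisfies $\omega(\Delta)\le\omega(L/2)$ and $\nu(\Delta)\ge1+\frac12\sum_i(1-\omega(d_i))$.*

(ii) *A finite subset $Y$ of a unit sphere with $0\in\operatorname{conv}Y$ contains a possibly degenerate triangle of perimeter at least 4.*

(iii) *Consider a sequence of finite subsets $Y$ of unit spheres of any dimensions. If $\operatorname{dist}(0,\operatorname{conv}Y)\to0$ and all perimeters in $Y$ are at most $4+o(1)$, then $Y$ lies within $o(1)$ of two of its points, whose distance tends to 2.*

Let $\Delta_t$ be the triangle with sides $D,D,t$. For it, (3.4) reads

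$$\frac{1-3\gamma}{c}\ \le\ \omega(\Delta_t)\ \le\ \omega(t)-\frac{\gamma}{c}.\tag{3.5}$$

This holds at $t=0$. Let $\ell$ be the largest $t\in[0,D]$ satisfying (3.5), and let

$$B_\triangle(c,\gamma)=\frac{D^2}{\sqrt{4D^2-\ell^2}}\tag{3.6}$$

be the radius of $\Delta_\ell$.

**Theorem 3.1** *Assume A1 and A2, and let $p\ge2$. Then $B_\triangle(c,\gamma)$ is the largest radius of a compatible triangle. In particular, for $p=2$ the minimax bias equals $B_\triangle(c,\gamma)$.*

**Theorem 3.2** *Assume A1 and A2, and let $p\ge2$. Then*

$$D/2\le B_\triangle(c,\gamma)\le B_p^*(c,\gamma)\le D/\sqrt2,$$

*and $B_p^*(c,\gamma)=D/2$ if and only if $\gamma=0$ or $c=1-\gamma$.*

**Remark 3.1** The bound $D/\sqrt2$ is Jung's (1901) inequality. For every $D>0$, the equations $1/c=3\omega(D)-2\omega(\Delta_D)$ and $\gamma/c=\omega(D)-\omega(\Delta_D)$ define a neighborhood with $\ell=D$. Along this curve the triangle is equilateral, and Jung's planar bound $D/\sqrt3$ is attained.

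## 4. The normal distribution model.

Now let $F_0=N(0,1)$, with density $\phi$, and $G_0=N(0,I_p)$. Then $q(s)=P(s\le2|u|)$, so

$$\omega(d)=\frac2\pi\arctan\frac2d,\qquad D=2\cot\frac{\pi(1-2\gamma)}{2c}.$$

For a triangle, (3.1) is twice the normal probability of a cone in $R^3$ with six faces, whose normals are $(2,\theta_i-\theta_j)$, $i\ne j$. Its solid angle is $2\pi$ minus the sum of the angles between consecutive normals. Therefore

$$\omega(\Delta_t)=\frac2\pi\left[\arcsin\frac{8+t^2}{2\sqrt{(4+D^2)(4+t^2)}}-\arcsin\frac{t}{2\sqrt{4+D^2}}\right].$$

Thus $B_\triangle$ is determined by an elementary equation that does not involve $p$. Our main theorem states that, for large neighborhoods, no configuration in any dimension is less favorable than $\Delta_\ell$.

**Theorem 4.1** *There is an absolute constant $K$ such that, under the normal model,*

$$B_p^*(c,\gamma)=B_\triangle(c,\gamma)\qquad\text{for all }p\ge2\text{ and all }(c,\gamma)\text{ with }\frac{c}{1-2\gamma}\ge K .$$

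The theorem covers every $\gamma<1/2$ when $c$ is large. It also covers every $c$, including the total variation and Rieder cases, when $\gamma$ is near 1/2. The proof does not give a numerical value of $K$.

**Corollary 4.1** *Under the normal model, for fixed $\gamma$ and uniformly in $p\ge2$,*

$$\lim_{c\to\infty}\frac{B_p^*(c,\gamma)}{D/2}=\begin{cases}1,&0\le\gamma<1/3,\\[2pt] 2\gamma/\sqrt{4\gamma-1},&1/3\le\gamma<1/2.\end{cases}$$

**Proposition 4.1** *Under the normal model with $p\ge3$, there are pairs $(c,\gamma)$ with $c<1$, arbitrarily close to $(1,0)$, for which $B_p^*(c,\gamma)>B_\triangle(c,\gamma)$.*

For $p\ge3$, the exact value outside the cases of Theorems 3.2 and 4.1 remains open.

Table 1 compares the minimax bias for $p=2$ with the two-point bound. It also shows the upper bound of Ando and Kimura (2002b, Table 2) for the least median of squares (LMS) estimate, which does not use the nominal distributions.

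**Table 1: The normal model, $p=2$.**

| $c$ | | $\gamma=0.1$ | $0.2$ | $0.3$ | $0.4$ |
|---|---|---|---|---|---|
| 1 | two-point bound | 0.325 | 0.727 | 1.376 | 3.078 |
| 1 | minimax bias | 0.371 | 0.799 | 1.443 | 3.115 |
| 1 | LMS upper bound | 1.26 | 2.50 | 4.96 | 13.05 |
| 2 | two-point bound | 1.376 | 1.963 | 3.078 | 6.314 |
| 2 | minimax bias | 1.383 | 1.999 | 3.528 | 6.461 |
| 2 | LMS upper bound | 4.96 | 7.55 | 13.05 | 31.24 |

## 5. Proofs.

**Proof of Lemma 2.1** Let $h_\theta=f_0(y-\theta'x)$, and let $h$ be the density of the absolutely continuous part of $H$ with respect to $dy\,G_0(dx)$. Then

$$\sup_B[H(B)-cH_\theta(B)]=1-\int\min(h,ch_\theta).$$

Given a common element $H$, take $\Gamma=\{t<h/c\}$ and enlarge it to measure $M$. Given $\Gamma$, let $h(y,x)$ be $c$ times the length of its section at $(y,x)$. This is a probability density with $\int\min(h,ch_\theta)\ge c\mu(\Gamma\cap U_\theta)\ge1-\gamma$. □

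**Proof of Proposition 2.1** If $H\in\mathcal P_\theta$ for all $\theta\in S$, then $\max_S\|T(H)-\theta\|$ is at least the radius of $S$. This gives the lower bound.

Next take $p+1$ points $\theta_i\in\Theta_\gamma(H)$ and the partition they generate. On each cell the functions $ch_{\theta_i}$ are ordered. On each non-null cell, replace $H$ by a density of the same mass which is a convex combination of two consecutive functions, or a multiple of the largest or the smallest. The resulting $\tilde H$ satisfies

$$\sup_B[\tilde H(B)-cH_{\theta_i}(B)]=\sum_{\text{cells }B}[H(B)-cH_{\theta_i}(B)]_+\le\gamma .$$

So the points are compatible. By Helly's theorem, the radius of $\Theta_\gamma(H)$ is at most the supremum of the radii of compatible $(p+1)$-tuples. Since $H\in\mathcal P_\theta$ implies $\theta\in\Theta_\gamma(H)$, the functional $T_\gamma$ attains the lower bound.

As $\mu$ is nonatomic, Lemma 2.1 expresses compatibility by linear inequalities in the masses that $\Gamma$ takes from the Venn cells of the $U_{\theta_i}$. These masses are bounded, and the cell measures are continuous in the $\theta_i$. Also, two compatible points at distance $d$ satisfy $\omega(d)\ge2\beta-M$, so $d\le D$. By compactness, the supremum is attained and is right continuous in $\gamma$.

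Finally, each set in $\mathcal V$ is defined by a bounded number of quadratic inequalities, so $\mathcal V$ is a Vapnik–Chervonenkis class. Hence $\theta\in\Theta_{\gamma_n}(H_n)$ with probability tending uniformly to one. On that event the error is at most $B_p^*(c,\gamma_n)$. □

**Proof of Lemma 3.1** By linear programming duality, the least measure of a set meeting each of $U_1,U_2,U_3$ in measure at least $\beta$ is

$$\max_{a_i\ge0}\Big\{\beta\sum a_i-\int\Big(\sum a_i1_{U_i}-1\Big)_+d\mu\Big\}.$$

Since $\beta\le1$, we may take $a_i\le1$. The maximum occurs at a vertex of the arrangement of planes $a_i=0$ and $\sum_{i\in I}a_i=1$. The vertices in the cube are the 0–1 vectors and $(\frac12,\frac12,\frac12)$. Their values are

$$0,\quad\beta,\quad2\beta-\omega(d_i),\quad3\beta-3+\nu(\Delta),\quad\tfrac12(3\beta-\omega(\Delta)).$$

Requiring each to be at most $M$ gives the lemma. □

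**Proof of Lemma 3.2** Condition on the length of the component of $x$ in the plane of the triangle, and rescale. The three projections become

$$X_0=\cos s,\qquad X_1=\cos(s+2a),\qquad X_2=\cos(s-2b),$$

with $s$ uniform, and $1-q$ becomes a concave increasing function $\psi$. Move vertex 0 along the circle so that $a$ increases and $b$ decreases. Then $X_0$ has velocity $\sin s$. We show that the derivatives of $1-\omega(\Delta)$ and $\nu(\Delta)$ are nonnegative. By the symmetry $s\mapsto s+\pi$, it suffices to count differences whose upper end is $X_0$.

Let $W(s)$ be the range of the projections. The derivative of $1-\omega(\Delta)$ is a positive multiple of $\int_{-a}^b\psi'(W(s))\sin s\,ds$. For $0<s<a$ we have

$$\cos(2b+s)\le\min\{\cos(2b-s),\cos(2a+s)\},$$

because $2b\le\pi$, $a\le b$ and $a+b+s\le\pi$. Thus $W(s)\le W(-s)$. Since $\psi'$ decreases, the integral is nonnegative.

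For $\nu$, put $v=s+a$. Then $X_0-X_1=2\sin a\sin v$, and $X_1$ is the next value below $X_0$ exactly when $v\in(0,b)\cup(\pi-e,\pi)$. This gap contributes

$$I(a,b)=\int_0^b\psi'(2\sin a\sin v)\sin(v-a)\,dv+\int_0^e\psi'(2\sin a\sin v)\sin(v+a)\,dv .$$

By reflection, the gap $X_0-X_2$ contributes $-I(b,a)$. The function $\psi'$ is a mixture of indicators of intervals $[0,2\tau]$, so we may assume that it is one of them. Put $v_a=\arcsin\min(1,\tau/\sin a)$, and define $v_b\le v_a$ likewise. Then

$$I(a,b)=2\cos a-\cos(\min(b,v_a)-a)-\cos(\min(e,v_a)+a).$$

Suppose $\tau\ge\sin a\sin b$. Then $v_a\ge b$ and $v_b\ge a$. With $v=\min(e,v_a)$ and $m=(a+b)/2\ge\pi/4$,

$$I(a,b)-I(b,a)\ge2\sin\tfrac{b-a}2\,[\,2\sin m-\sin(v+m)\,]\ge0 .$$

Suppose $\tau<\sin a\sin b$. Then $v_a<b$, $v_b<a\le\pi/3$, and $I(b,a)=2\cos b\,(1-\cos v_b)\le\cos b$. If $v_a\le e$, then $I(a,b)=2\cos a\,(1-\cos v_a)\ge I(b,a)$. If $v_a>e$, then $I(a,b)\ge2\cos a-1+\cos b\ge\cos b$. □

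**Proof of Lemma 3.3** (i) The range of the projections is $\frac12\sum_{i<j}|(\theta_i-\theta_j)'x|$. This is a convex combination of variables distributed as $(L/2)|x_1|$, so Jensen's inequality gives the first claim. The function $\psi=1-q$ is subadditive, so

$$\psi(g_1)+\psi(g_2)\ge\tfrac12[\psi(g_1)+\psi(g_2)+\psi(g_1+g_2)].$$

Taking expectations gives the second claim.

(ii) Write $|PQ|$ for the distance between points. Let $B,C\in Y$ attain the diameter $d$, and choose $E\in Y$ with $E'(B+C)\le0$. Then $|EB|^2+|EC|^2\ge4$, and both distances are at most $d$. Hence $d\ge\sqrt2$, and the perimeter is at least $2d+\sqrt{4-d^2}$. This exceeds 4 on $[\sqrt2,2)$ and equals 4 at $d=2$.

(iii) The same argument with $E'(B+C)\le o(1)$ gives $d\to2$. Every $E\in Y$ then has $|EB|^2+|EC|^2=4+o(1)$ and $|EB|+|EC|\le2+o(1)$. So $|EB||EC|\to0$, uniformly in $E$. □

**Proof of Theorem 3.1** The triangle $\Delta_\ell$ is compatible. A compatible triangle of radius $r>D/2$ is acute, and its angles are at most $\alpha=\arcsin(D/2r)<\pi/2$. Apply Lemma 3.2 twice, raising the two larger angles to $\alpha$ at the expense of the smallest. This preserves $r$ and (3.4), and produces some $\Delta_t$ with $t\le D$. Thus $t\le\ell$ and $r\le B_\triangle$. Proposition 2.1 gives the statement for $p=2$. □

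**Proof of Theorem 3.2** Let a compatible set have radius $R$. After a translation, it has a subset $S$ on the sphere of radius $R$ about 0 with $0\in\operatorname{conv}S$. Two points of $S$ have nonpositive inner product, so $D\ge\sqrt2R$. This proves the inequalities.

If $\gamma>0$ and $c>1-\gamma$, both inequalities in (3.5) are strict at $t=0$. Hence $\ell>0$ and $B_\triangle>D/2$.

For the converse, take a triangle $\Delta\subset S$ of perimeter $L\ge4R$, by Lemma 3.3(ii). If $\gamma=0$, Lemmas 3.1 and 3.3(i) give $\omega(D)\le\omega(\Delta)\le\omega(L/2)$. If $c=1-\gamma$, the same lemmas and the convexity of $\omega$ give

$$1-\omega(D)\ge\nu(\Delta)-1\ge\frac{L}{2D}\,(1-\omega(D)).$$

In both cases $L\le2D$, and so $R\le D/2$. □

The idea of Theorem 4.1 is that splitting a vertex of $\Delta_\ell$ increases the radius only to second order, while it costs mass to first order. The next lemma measures the cost. We write $\ominus$ for symmetric difference.

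**Lemma 5.1** *Assume the normal model. Let the triangle $VPN$ have angle $\alpha$ at $V$ and all altitudes at least $\eta>0$. Let the point $E$ be at distance at least $\eta$ from every line through $V$ that lies in the plane $VPN$ and makes an angle at most $1/|VP|$ with $VP$. Then, for an absolute $\kappa>0$,*

$$\mu\big((U_V\ominus U_E)\cap(U_P\setminus U_N)\big)\ge\kappa\min(\eta,1)\min(\alpha,1/|VP|).$$

**Proof** Choose planar coordinates with $P-V=|VP|(1,0)$ and $N-V=|VN|(\cos\alpha,\sin\alpha)$. Put $\chi_0=\min(\alpha/2,1/|VP|)$ and $\varepsilon=\min(\eta,1)/8$. With probability proportional to $\chi_0$, the planar component of $x$ is $\rho(\sin\chi,-\cos\chi)$ with $1\le\rho\le2$ and $\chi_0/2\le\chi\le\chi_0$. In that case

$$\varepsilon\le(P-V)'x=\rho|VP|\sin\chi\le2,\qquad (V-N)'x=\rho|VN|\sin(\alpha-\chi)\ge\varepsilon .$$

Given this component, $(E-V)'x$ is normal, possibly degenerate. Its second moment is at least the squared distance of $E$ from the line through $V$ with direction $(\cos\chi,\sin\chi)$, hence at least $\eta^2$. So $|(E-V)'x|\ge\varepsilon$ with conditional probability at least 1/2.

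For $\phi(3)<t<\phi(2)$, the sections of the $U_\theta$ have half-length $w\in(2,3)$. The $\varepsilon$-neighborhood of $V'x+w$ lies in the section of $U_P\setminus U_N$. At least one of its two halves lies in the section of $U_V\ominus U_E$. Integrating over $x$ and $t$ proves the lemma. □

**Proof of Theorem 4.1** Suppose the theorem is false. Then there is a sequence of triples $(p,c,\gamma)$ with $D\to\infty$, and of finite compatible sets $S$ of radius $R>B_\triangle$. By Theorem 3.2 and its proof, $\ell>0$ and $D/2<R\le D/\sqrt2$. We may assume that $S$ lies on the sphere of radius $R$ about 0 and that $0\in\operatorname{conv}S$.

We pass to subsequences freely. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on the index of the sequence. By (3.6),

$$R^2-D^2/4>B_\triangle^2-D^2/4\ge\ell^2/16.\tag{5.1}$$

A triangle in $S$ has circumradius at most $R$. Hence

$$\text{its altitude from a vertex is at least the product of the two adjacent sides divided by }2R.\tag{5.2}$$

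Let $h=(D^2-\ell^2/4)^{1/2}$. Let $g(t)$ be the value of $\omega$ for the isosceles triangle of height $h$ and base $t$. With independent standard normal $Z,Z_1$,

$$g(t)=E\,q\big(\max\{t|Z|,\ h|Z_1|+t|Z|/2\}\big).$$

The maximum is within a factor 2 of $t|Z|+h|Z_1|$. Its derivative in $t$ is $|Z|$ or $|Z|/2$, and $-q'(s)=\phi(s/2)$. Gaussian integration gives, for all $t\ge0$,

$$g(t)\asymp\frac1{D(1+t)},\qquad -g'(t)\asymp\frac1{D(1+t)^2},\qquad-\omega'(t)\asymp\frac1{(1+t)^2}.\tag{5.3}$$

*Step 1. Slack in the constraints.* At $t=\ell$, one of the inequalities (3.5) is an equality. For $\ell<D$ this follows from continuity. For $\ell=D$ the two outer terms coincide. We may assume that the same inequality is tight along the sequence. Call the left one *type I* and the right one *type II*. Thus

$$\beta=2\omega(D)-g(\ell)\ \text{ in type I},\qquad M-\beta=\omega(\ell)-g(\ell)\ \text{ in type II}.\tag{5.4}$$

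For pairs and triangles in $S$, define the nonnegative slacks

$$s(AB)=\omega(|AB|)-\omega(D),\qquad s(\Delta)=\begin{cases}\omega(\Delta)-\omega(\Delta_\ell)&\text{in type I},\\ \nu(\Delta_\ell)-\nu(\Delta)&\text{in type II}.\end{cases}$$

Fix $\Gamma$ as in Lemma 2.1. By inclusion–exclusion, $s(AB)$ is the sum of the four nonnegative terms

$$\mu((U_A\cap U_B)\setminus\Gamma),\quad\mu(\Gamma\setminus(U_A\cup U_B)),\quad\mu(\Gamma\cap U_A)-\beta,\quad\mu(\Gamma\cap U_B)-\beta.\tag{5.5}$$

Let $j=\sum_{\theta\in\Delta}1_{U_\theta}$. In types I and II respectively,

$$s(\Delta)\ge\int[1_{\{j=3\}}+(2-j)1_\Gamma]\,d\mu\ge\mu(\Gamma\cap\{j\le1\}),$$

$$s(\Delta)\ge\int[(j-1)_++(1-j)1_\Gamma]\,d\mu\ge\mu(\{j\ge2\}\setminus\Gamma).$$

Put $m(V,P,N)=\mu((\Gamma\ominus U_V)\cap(U_P\setminus U_N))$. Bounding the parts outside and inside $\Gamma$ separately gives

$$\begin{aligned}m(A,B,C)&\le s(AB)+s(AC),\\ m(B,A,C)&\le s(AB)+s(ABC)\quad\text{in type I},\\ m(B,C,A)&\le s(AB)+s(ABC)\quad\text{in type II}.\end{aligned}\tag{5.6}$$

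Whenever the hypotheses of Lemma 5.1 hold with a constant multiple of $\eta$, the triangle inequality for $\ominus$ gives

$$\min(\eta,1)\min(\alpha,1/|VP|)\lesssim m(V,P,N)+m(E,P,N).\tag{5.7}$$

*Step 2. Three clusters.* Suppose that $S$ is partitioned into three nonempty clusters whose largest diameter is $\eta=o(\ell)$. Then $\eta>0$ by Theorem 3.1. Call a triangle with one vertex in each cluster a *transversal*.

The origin is within $\eta$ of the convex hull of a transversal, and its projection on the plane of the transversal is the circumcenter. So the circumradius $r$ satisfies

$$B_\triangle^2-r^2\le\eta^2.\tag{5.8}$$

By (5.1), the line of each side is at distance at least $(\ell^2/16-\eta^2)^{1/2}$ from the circumcenter. Since the circumcenter is within $\eta$ of the triangle, it lies inside. Thus every transversal is acute.

In the remaining steps we produce such clusters and contradict (5.7).

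*Step 3. The case in which $S$ has three points at mutual distances $\gtrsim D$.* For a triangle $\Delta$, let $D^2\Sigma$ be the Gram matrix of two sides from one vertex. Then

$$D^2\omega(\Delta)=\frac1{2\pi\sqrt{\det\Sigma}}\int_{R^2}q(\max\{|\xi_1|,|\xi_2|,|\xi_1-\xi_2|\})\,e^{-\xi'\Sigma^{-1}\xi/(2D^2)}d\xi.\tag{5.9}$$

In particular, $\omega(\Delta)\lesssim1/\mathrm{area}(\Delta)$.

For any four points of $S$, let $j$ count the corresponding sets $U_\theta$ that contain a given point. Integrating $j/2-\binom j3\le1$ over $\Gamma$ shows that $\omega(D)=2\beta-M$ is at most the sum of $\omega$ over the four triangles. If the four points had mutual distances $\gtrsim D$, then (5.2) would give $1/D\lesssim1/D^2$. Therefore $S$ consists of three clusters of diameter $o(D)$.

For a transversal, $s(\Delta)\ge0$ gives $g(\ell)\lesssim D^{-2}$ in type I. In type II it gives $\omega(\ell)\le3-\nu(\Delta_\ell)\lesssim D^{-1}$. In either case $\ell\asymp D$, so Step 2 applies.

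Describe a triangle by $z_i=d_i^2/D^2$, and let $\alpha_i$ be the opposite angles. By Step 2, the transversals and $\Delta_\ell$ lie in the compact set $\mathcal K$ of acute triangles with $z_i\le1$ and $r/D\ge\frac12+\kappa_1$, for some fixed $\kappa_1>0$. Put $J=r^2/D^2$. Put $F=D^2\omega(\Delta)$ in type I and $F=D(3-\nu(\Delta))$ in type II.

By (5.9), $F$ converges with all derivatives near $\mathcal K$. The limit is a positive multiple of the reciprocal of the rescaled area in type I, and of $\sum z_i^{-1/2}$ in type II. The rescaled area has partial derivatives $\frac14\cot\alpha_i$, and $\partial_iJ=J\cot\alpha_j\cot\alpha_k/z_i$. Thus $\partial_iJ\asymp-\partial_iF\asymp1$.

In the limit, the ratios $\varrho_i=\partial_iJ/|\partial_iF|$ are proportional to $1/\cos^2\alpha_i$ in type I and to $\sin^2\alpha_i/\cos\alpha_i$ in type II. Both functions have positive derivative on $(0,\pi/2)$. For every $D$, symmetry gives $\varrho_i=\varrho_j$ when $z_i=z_j$. Convergence of the derivatives therefore implies

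$$\varrho_i-\varrho_j\gtrsim z_i-z_j\qquad\text{on }\mathcal K\cap\{z_i\ge z_j\}.$$

Start from a transversal, with $z_3$ smallest. Raise $z_1$ to 1 while lowering $z_3$ so that $F$ stays constant. Along this path $dJ=|\partial_1F|(\varrho_1-\varrho_3)dz_1$. Hence the path stays in $\mathcal K$, and $J$ gains at least a constant times the initial value of $(1-z_1)^2$. Do the same with $z_2$. The resulting isosceles triangle has $F\ge F(\Delta_\ell)$. Raising $z_3$ until $\Delta_\ell$ is reached gains at least a constant times $F-F(\Delta_\ell)$.

By (5.8), the total gain is at most $\eta^2/D^2$. So every transversal has two sides of length $D-O(\eta)$, and $s(\Delta)\lesssim\eta^2/D^3$. Corresponding sides of different transversals differ by at most $2\eta$. We can therefore label the clusters so that, for all transversals $ABC$, the right sides of (5.6) are $O(\eta/D^2)$.

Take $V,E$ in one cluster with $|VE|=\eta$. Choose $P,N$ from the other clusters in the order prescribed by (5.6), interchanging $B$ and $C$ if necessary. By (5.2), the distance from $E$ to the line $VP$ is $\gtrsim\eta$. Turning the line by $1/|VP|$ changes this distance by $O(\eta/D)$. Hence (5.7) gives $\min(\eta,1)/D\lesssim\eta/D^2$. This is impossible, since $0<\eta=o(D)$ and $D\to\infty$.

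*Step 4. The remaining case.* Now $S$ is the union of two groups $\mathcal A$ and $\mathcal D$, with respective diameters $d_0\le d=o(D)$. Their convex hulls contain points on opposite rays from 0, with squared norms between $R^2-d^2$ and $R^2$. So for $A\in\mathcal A$ and $B\in\mathcal D$,

$$\operatorname{dist}(-A,\operatorname{conv}\mathcal D)\le d_0+d^2/R,\qquad\|A+B\|\le3d.\tag{5.10}$$

The identity $|AB|^2=4R^2-\|A+B\|^2$ and (5.1) give

$$\|A+B\|\ge\ell/2,\qquad D^2-|AB|^2\le9d^2,\qquad4R^2-D^2\le9d^2.\tag{5.11}$$

Hence $\ell\le6d$ and $s(AB)\lesssim d^2/D^3$.

If $d_0>0$, apply (5.7) with $V,E$ a diameter pair of $\mathcal A$ and $P,N$ a diameter pair of $\mathcal D$. The hypotheses follow from (5.2), and $\alpha\gtrsim d/D$. We get $\min(d_0,1)\min(d,1)/D\lesssim d^2/D^3$. Thus

$$d_0=o(d).\tag{5.12}$$

For $A\in\mathcal A$ and $B,C\in\mathcal D$, put $t=|BC|$ and

$$\delta_1=D^2-|AB|^2\ge0,\quad\delta_2=D^2-|AC|^2\ge0,\quad\delta_3=\ell^2-t^2,\quad\delta=\delta_1+\delta_2+|\delta_3|.$$

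Suppose $\delta\lesssim t^2$. The covariance matrix of $(A-\frac{B+C}2)'x/h$ and $(B-C)'x/t$ is $I+O(\delta/(Dt))$. The integrand in (3.1) is a function of this pair which decreases along rays from 0. Bounding the normal density above and below by multiples of isotropic ones gives

$$\omega(ABC)=g(t)\,[1+O(\delta/(Dt))].\tag{5.13}$$

Put $k=g$ and $\Lambda=1/D$ in type I. Put $k=\omega-g$ and $\Lambda=1$ in type II. From (3.3), (5.3), (5.13) and $t=o(D)$,

$$s(ABC)=k(t)-k(\ell)+o\Big(\frac{\Lambda\delta}{t(1+t)^2}\Big),\qquad-k'(t)\asymp\frac{\Lambda}{(1+t)^2}.\tag{5.14}$$

For a diameter pair of $\mathcal D$ we have $t=d$ and $\delta\lesssim d^2$. Since $s(ABC)\ge0$, (5.14) gives

$$\ell/6\le d\le(1+o(1))\ell.\tag{5.15}$$

*Step 5. Every triangle in $\mathcal D$ has perimeter at most $(2+o(1))\ell$.* Suppose that $BCE\subset\mathcal D$ has perimeter at least $(2+\varepsilon)\ell$, with $\varepsilon>0$ fixed. By (5.15), its sides satisfy $\ell\lesssim t_i\le(1+o(1))\ell$. Fix $A\in\mathcal A$ and put $\zeta=\ell^2/D^3$. The slacks $s(AB),s(AC),s(AE)$ are $O(\zeta)$, and $g(0)=\omega(D)+O(\zeta)$.

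*Type II.* By (5.5), the set $\Gamma\setminus U_A$ has measure at least $M-\beta-O(\zeta)$. Up to measure $O(\zeta)$ it is contained in $U_B\cap U_C\cap U_E$. So (5.4) gives

$$\omega(BCE)\ge\omega(\ell)-[g(\ell)-\omega(ABCE)]-O(\zeta).$$

The bracket is at most a constant times $\ell/(D(1+\ell)^2)$. For $\ell\ge1$ this follows from (5.3). For $\ell<1$ it follows from (5.3), (5.13) and $\omega(ABCE)\ge\omega(ABC)+\omega(ABE)-\omega(|AB|)$. Hence

$$\omega(BCE)\ge\omega(\ell)-o(\ell/(1+\ell)^2).$$

But Lemma 3.3(i) gives $\omega(BCE)\le\omega((1+\varepsilon/2)\ell)$. This contradicts (5.3).

*Type I.* Let $\Omega=\mu(U_A\cap(U_B\cup U_C\cup U_E))$. By (5.4) and (5.5),

$$\Omega\le\beta+O(\zeta)=2\omega(D)-g(\ell)+O(\zeta).\tag{5.16}$$

For fixed $x$, number $B,C,E$ as $1,2,3$ in the order of their projections. Let $a_i$ and $e_{ij}$ be the measures of the sections at $x$ of $U_A\cap U_i$ and $U_A\cap(U_i\ominus U_j)$. On this section $U_1\cap U_3\subset U_2$, and $e_{13}\le e_{12}+e_{23}$. So the section of the set defining $\Omega$ has measure

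$$\tfrac12(a_1+a_3+e_{12}+e_{23})\ge\tfrac12\Big(\sum_ia_i-a_2\Big)+\tfrac14\sum_{i<j}e_{ij}.\tag{5.17}$$

Here $a_2=q(|X|)$, where $X$ is the median of $(B-A)'x$, $(C-A)'x$ and $(E-A)'x$. Regard $X$ as a function of the coordinate of $x$ along $-A$. It increases with slope at least

$$h_1=\min_{Q\in\mathcal D}|AQ|^2/(2R)=D-O(\ell^2/D),$$

by (5.11). Among intervals of a given length, the centered one has the largest normal probability. Therefore the mean of $a_2$ is at most $\omega(h_1)=\omega(D)+O(\zeta)$.

We also have $\mu(U_A\cap(U_B\ominus U_C))\ge2[\omega(D)-\omega(ABC)]$, and likewise for the other pairs. Integrate (5.17), compare with (5.16), and use (5.13). The errors are negligible relative to $g(0)-g(\ell)\asymp\ell/(D(1+\ell))$, and we obtain

$$\sum_{i=1}^3[g(0)-g(t_i)]\le(2+o(1))[g(0)-g(\ell)].\tag{5.18}$$

If $\ell\to\infty$, all four brackets are asymptotic to $g(0)$, a contradiction.

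Suppose that $\ell$ is bounded. By dominated convergence, uniformly for bounded $t$,

$$-\sqrt{2\pi}\,h\,g'(t)\to E\big[\,|Z|\{q(t|Z|)-t|Z|q'(t|Z|)\}\big].$$

The limit is positive, and it decreases in $t$ because $q$ is convex. So $g(0)-g(t_i)\ge(t_i/\ell-o(1))[g(0)-g(\ell)]$. Now (5.18) gives $2+\varepsilon\le2+o(1)$, again a contradiction.

*Step 6. Conclusion.* Fix $A\in\mathcal A$, and project $\mathcal D$ radially onto the sphere of radius $\ell/2$ about $-A$. By (5.11) this does not increase distances. By (5.10), (5.12) and Step 5, Lemma 3.3(iii) applies to the rescaled image. Together with (5.15), it shows that $\mathcal D$ splits into clusters $\mathcal B,\mathcal C$ of diameter $o(\ell)$ at distance $(1+o(1))\ell$. Hence Step 2 applies to $\mathcal A,\mathcal B,\mathcal C$.

Let $w_A,w_B,w_C$ be the barycentric coordinates of the circumcenter of a transversal $ABC$. Each is the distance from the circumcenter to the opposite side, divided by the corresponding altitude. So $w_A\to1/2$, and $w_B,w_C\gtrsim1$ by Step 2.

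The sum $\sum_{i<j}w_iw_j\|\theta_i-\theta_j\|^2$ is the weighted variance of the vertices. It equals $r^2$ for $ABC$. With the same weights it is at most $B_\triangle^2$ for $\Delta_\ell$. Subtracting and using (5.8),

$$w_Aw_B\delta_1+w_Aw_C\delta_2+w_Bw_C\delta_3\le\eta^2 .$$

Also $\delta_3\ge-o(\delta)$, by (5.14) and $s(ABC)\ge0$. Hence $\delta\lesssim\eta^2$ for every transversal, and

$$s(AB)+s(AC)\lesssim\frac{\eta^2}{D^3},\qquad s(ABC)\lesssim\frac{\Lambda\eta^2}{\ell(1+\ell)^2}.\tag{5.19}$$

Take $V,E$ in one cluster with $|VE|=\eta$, and choose $P,N$ as in (5.6). Since $\delta\lesssim\eta^2$ for both $VPN$ and $EPN$, the linear function $\theta\mapsto(E-V)'\theta$ varies by $O(\eta^2)$ on the triangle $VPN$. The altitudes of this triangle are $\gtrsim\ell$. So the component of $E-V$ in its plane is $O(\eta^2/\ell)=o(\eta)$, and (5.7) applies.

Using (5.6), (5.19) and $\min(\eta,1)\ge\eta/(1+\ell)$, we obtain one of

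$$\frac{\eta\ell}{D(1+\ell)^2}\lesssim\frac{\eta^2}{D^3}\qquad(V\in\mathcal A),$$

$$\frac{\eta}{D(1+\ell)}\lesssim\frac{\eta^2}{D^3}+\frac{\eta^2}{D\ell(1+\ell)^2}\qquad(V\notin\mathcal A,\text{ type I}),$$

$$\frac{\eta}{(1+\ell)^2}\lesssim\frac{\eta^2}{D^3}+\frac{\eta^2}{\ell(1+\ell)^2}\qquad(V\notin\mathcal A,\text{ type II}).$$

Each contradicts $0<\eta=o(\ell)$ and $\ell\le D$. This proves the theorem. □

**Proof of Corollary 4.1** By Theorem 4.1, for large $c$ the ratio is $(1-\ell^2/(4D^2))^{-1/2}$, and $D\asymp c$. If $\gamma<1/3$, the left inequality in (3.5) and (5.3) give $\ell=O(1)$. If $\gamma\ge1/3$, the left inequality is strict, so the right one is tight. Since $\omega(\Delta_\ell)=O(\omega(\ell)/D)$, we get $\omega(\ell)\sim\gamma/c$. Hence $\ell/D\to(1-2\gamma)/\gamma$. □

**Proof of Proposition 4.1** Take a regular tetrahedron of radius $R\to0$ centered at 0. Let $\Gamma$ be the set of points lying in at least two of the four sets $U_{\theta_i}$. Define $(c,\gamma)$ by $M=\mu(\Gamma)$ and $\beta=\mu(\Gamma\cap U_{\theta_i})$. The tetrahedron is compatible, so $B_p^*\ge R$.

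In $L^1$ we have $h_\theta=h_0(1+y\theta'x)+o(R)$. The $\theta_i'x$ are distributed as $R\sqrt{4/3}\,(Z_i-\bar Z)$, with independent standard normal $Z_1,\dots,Z_4$. The two largest of the $Z_i$ have means $e_1=1.02937\ldots$ and $e_2=0.29701\ldots$. The set $\Gamma$ is the region under the second largest density. With $b=\sqrt{8/(3\pi)}$, it follows that

$$M-1\sim bRe_2,\qquad1-\beta\sim bR(e_1-e_2)/4 .$$

In particular $c<1$, and (3.2) gives $D\sim\pi bR(e_1+e_2)/2$.

For $t\le D$ we have $1-\omega(t)=t/\pi+o(D)$ and $1-\omega(\Delta_t)=(2D+t)/(2\pi)+o(D)$. The right inequality in (3.5) therefore gives $\ell\le2\pi(1-\beta)+o(D)$. Thus

$$\lim\frac{D}{2R}<0.9598,\qquad\limsup\frac\ell D\le\frac{e_1-e_2}{e_1+e_2}<0.5522 .$$

By (3.6), $\limsup B_\triangle/R<0.999$. □
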